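\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage[round]{natbib}

\newcommand{\invR}{\rotatebox[origin=c]{180}{$\mathsf{R}$}}
\newcommand{\Move}{\mathrm{Move}}
\newcommand{\Coin}{\mathrm{Coin}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\F}{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{Dependency Stochastic Boolean Satisfiability:\\
\Large A Direct Proof of NEXPTIME-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Dependency Stochastic Boolean Satisfiability} (DSSAT) asks whether Boolean functions with prescribed inputs can satisfy a formula with at least a given probability.
Lee and Jiang proved it NEXPTIME-complete, relying on the hardness of \emph{Dependency Quantified Boolean Formulas} (DQBF).
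We prove their theorem from the definition of NEXPTIME, without assuming that any other problem is hard.
Our prefix is chosen so that a set of Skolem functions is exactly a sequence of Turing machine configurations, with the even-numbered ones in one block of variables and the odd-numbered ones in another.
The matrix consists of four implications that restate the definition of an accepting run.
We also simplify Lee and Jiang's reduction from \emph{Decentralized POMDP} (Dec-POMDP).
For explicit rational tables, normalized rewards, and a unary horizon, our polynomial-time encoding preserves the value of every deterministic joint policy up to a known factor, and its proof needs no induction.
\end{abstract}

\section{Introduction}

Satisfiability problems with quantifiers give compact descriptions of games and planning tasks.
Stochastic Boolean satisfiability (SSAT) adds moves by chance~\citep{Pap85}, and dependency quantified Boolean formulas (DQBF) add players who see only part of the play~\citep{PR79,PRA01}.
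\citet{LJ21} combined the two features in dependency SSAT (DSSAT).
Their main theorem states that DSSAT is NEXPTIME-complete.

Their lower bound replaces the universal quantifiers of a DQBF by fair coins and sets the threshold to $1$.
This step is short because the simulation of exponential-time computation is left to the hardness theorem for DQBF~\citep{PRA01}.
A simpler proof for DSSAT must therefore simplify that simulation.

The hardness of DQBF has been reproved several times.
\citet{Luck16} derives it through oracle machines that verify tableaux.
\citet{CHLT22} give two proofs.
The first starts from the NEXPTIME-hardness of succinct 3-colorability.
The second is the simplest proof we know that starts from a machine, and it is the closest to this work.
It characterizes accepting tableaux by a condition on pairs of entries, a step that is only sketched there.
It then builds a circuit for the condition, converts the circuit to a formula, and stores the tableau twice under a constraint that makes the copies agree.

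We show that a suitable choice of dependency sets makes these steps unnecessary.
First, the state and the head position depend on time but not on the cell being inspected.
Every set of Skolem functions then describes well-formed configurations, and a move can be checked by inspecting the \emph{same} cell before and after it.
Second, one block of variables holds the even times and another holds the odd times.
Every move joins the two blocks, so nothing is stored twice.

The ingredients have precedents.
Separate variables for state, head, and tape go back to \citet{Cook71}.
Checking a computation by comparing the answers of separated players is an idea of \citet{PR79}, also used by \citet{PnR90}.
A binary head address with cell-by-cell comparison appears in recent work on HyperLTL~\citep{Hyper26}.
Our contribution is the arrangement of these ingredients into one explicit formula whose correctness can be read off from the definitions.

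\citet{LJ21} also reduce the decentralized partially observable Markov decision process (Dec-POMDP) to DSSAT, extending a construction of \citet{SP19}.
Their proof is an induction over the horizon.
Here too we obtain a shorter argument by transcribing a definition, namely that of expected reward.

In summary, this paper provides:
\begin{itemize}
\item a DSSAT formula of four implications that describes an accepting run (Section~\ref{sec:formula}),
\item a self-contained proof that DSSAT is NEXPTIME-complete (Section~\ref{sec:complexity}), and
\item a simpler reduction from Dec-POMDP with explicit rational tables and a unary horizon (Section~\ref{sec:dec}).
\end{itemize}

\section{Preliminaries}

We write $[N]=\{0,\ldots,N-1\}$ and identify vectors of $k$ Boolean variables with numbers in $[2^k]$.
A quantifier on a vector applies to each of its bits.
Probabilities, rewards, and thresholds in an input are rationals written in binary.
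Hardness refers to polynomial-time many-one reductions.

\subsection{Dependency Stochastic Boolean Satisfiability}

Following \citet{LJ21}, a DSSAT formula is an expression
\[
\Phi=\invR^{p_1}x_1,\ldots,\invR^{p_n}x_n,\ \exists y_1(D_1),\ldots,\exists y_m(D_m).\ \phi,
\]
with dependency sets $D_j\subseteq\{x_1,\ldots,x_n\}$ and a quantifier-free Boolean formula $\phi$, called the \emph{matrix}.
The variables $x_i$ are drawn independently, and $x_i$ is true with probability $p_i$.
A set $\F$ of \emph{Skolem functions} gives each $y_j$ as a Boolean function of $D_j$.
We write $\Pr[\Phi|_\F]$ for the probability that $\phi$ then holds.
The \emph{DSSAT problem} asks, given $\Phi$ and $\theta\in[0,1]$, whether some $\F$ achieves $\Pr[\Phi|_\F]\ge\theta$.

In \emph{extended} DSSAT, any of the $x_i$ may be universally quantified instead.
After substituting $\F$, one evaluates the prefix from the inside out, taking a weighted average at each randomized quantifier and a minimum at each universal one.
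DQBF is the case in which all $x_i$ are universal and $\theta=1$.

\subsection{Nondeterministic Exponential Time}\label{sec:tm}

We use the standard nondeterministic Turing machine with one tape, whose cells are numbered $0,1,2,\ldots$
It has a state set $Q$ containing $q_0$ and $q_\acc$, an alphabet $\Gamma$ containing the blank $\sqcup$, and a transition relation
$\delta\subseteq Q\times\Gamma\times Q\times\Gamma\times\{-1,0,1\}$.
A \emph{configuration} $(q,h,B)$ consists of a state, a head position, and a tape content $B:\mathbb{N}\to\Gamma$.
There is a \emph{move} $(q,h,B)\vdash(q',h',B')$ exactly when
\begin{equation}\label{eq:def-move}
\bigl(q,B(h),q',B'(h),h'-h\bigr)\in\delta
\quad\text{and}\quad
B'(i)=B(i)\text{ for all }i\ne h.
\end{equation}
On input $w=w_0\cdots w_{|w|-1}$, the initial configuration is $(q_0,0,W)$, where $W$ is $w$ followed by blanks.
An \emph{accepting run} is a sequence of moves from this configuration to one with state $q_\acc$.

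Let $L\in\mathrm{NEXPTIME}$.
By definition, there are a machine $M$ and an integer polynomial $p$, which we take to satisfy $p(n)>n$, such that each $w\in L$ has an accepting run of fewer than $2^{p(|w|)}$ moves, and no $w\notin L$ has any accepting run.
We add the idle transitions $(q_\acc,b,q_\acc,b,0)$ for all $b\in\Gamma$.
We also add unused states and symbols until $|Q|$ and $|\Gamma|$ are powers of two, so that every bit vector of the appropriate length denotes a state or a symbol.
Neither change affects the accepted language.

\section{DSSAT Formulation of a Run}\label{sec:formula}

Fix $L$, $M$, and $p$ as in Section~\ref{sec:tm}.
Given $w$, let $k=p(|w|)$ and $N=2^k$.
Call a configuration \emph{bounded} if its head lies in $[N]$ and all cells outside $[N]$ are blank.

The formula $\Phi_w$ has three random $k$-bit vectors: two time counters $u,v$ and a cell address $i$.
Its prefix is
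\[
\invR^{1/2}u,\ \invR^{1/2}v,\ \invR^{1/2}i,\quad
\exists q(u),\ \exists h(u),\ \exists b(u,i),\quad
\exists q'(v),\ \exists h'(v),\ \exists b'(v,i),
\]
where the vectors $q,q'$ range over $Q$, the vectors $h,h'$ over $[N]$, and the vectors $b,b'$ over $\Gamma$.
Naming each Skolem function after its variable, and filling the cells outside $[N]$ with blanks, put
\begin{equation}\label{eq:sequence}
C_{2u}=\bigl(q(u),h(u),b(u,\cdot)\bigr),\qquad
C_{2v+1}=\bigl(q'(v),h'(v),b'(v,\cdot)\bigr)\qquad(u,v\in[N]).
\end{equation}
This is a bijection between all sets of Skolem functions and all sequences $C_0,\ldots,C_{2N-1}$ of bounded configurations.

For $c=(q,h,b)$ and $c'=(q',h',b')$, the part of Eq.~\eqref{eq:def-move} that concerns cell $i$ is
\[
\Move(c,c')\ =\ \bigl[\,i=h\to(q,b,q',b',h'-h)\in\delta\,\bigr]\wedge\bigl[\,i\ne h\to b'=b\,\bigr].
\]
Exchanging primed and unprimed variables gives $\Move(c',c)$.
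The matrix of $\Phi_w$ is the conjunction of
\begin{align}
u=0\ &\to\ q=q_0\wedge h=0\wedge b=W(i),\label{eq:init}\\
v=u\ &\to\ \Move(c,c'),\label{eq:even}\\
u=v+1\ &\to\ \Move(c',c),\label{eq:odd}\\
v=N-1\ &\to\ q'=q_\acc.\label{eq:accept}
\end{align}
All arithmetic is over the integers, without wraparound.

Each abbreviation above stands for a short Boolean formula.
Equality is tested bit by bit.
With bit $0$ least significant, $y=x+1$ stands for
\[
\bigvee_{j<k}\Bigl[\neg x_j\wedge y_j\wedge\bigwedge_{l<j}(x_l\wedge\neg y_l)\wedge\bigwedge_{j<l<k}(x_l\leftrightarrow y_l)\Bigr].
\]
Membership in $\delta$ is a disjunction over the fixed set of transitions, in which the condition on $h'-h$ reads $h'=h+1$, $h'=h$, or $h=h'+1$.
Finally, $b=W(i)$ stands for
\[
\bigvee_{j<|w|}(i=j\wedge b=w_j)\ \vee\ \Bigl(b=\sqcup\wedge\bigwedge_{j<|w|}i\ne j\Bigr).
\]
Since $|w|<k$, the matrix has $O(k^2)$ occurrences of variables, and $\Phi_w$ can be written down in time polynomial in $|w|$.

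\section{DSSAT Complexity}\label{sec:complexity}

We now prove the main theorem of \citet{LJ21}.

\begin{theorem}\label{thm:main}
The DSSAT problem is NEXPTIME-complete.
It is already hard when all probabilities are $1/2$ and $\theta=1$.
\end{theorem}

\begin{proof}
We begin with membership.
On an input of length $\ell$, guess the $m$ truth tables of $\F$, each of at most $2^n$ bits.
Go through the $2^n$ assignments of the random variables, add up the probabilities of those that satisfy the matrix, and compare the sum with $\theta$.
The product of the denominators of $p_1,\ldots,p_n$ has $O(\ell)$ bits and is a common denominator of all the terms.
The computation is therefore exact and takes time $2^{O(\ell)}$.

For hardness, let $L\in\mathrm{NEXPTIME}$.
We show that $w\in L$ if and only if $\Pr[\Phi_w|_\F]=1$ for some $\F$.
Consider any $\F$ and its sequence of configurations in Eq.~\eqref{eq:sequence}.
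Every triple $(u,v,i)$ has positive probability, so $\Pr[\Phi_w|_\F]=1$ means that the four implications hold for all $u,v,i\in[N]$.
For two bounded configurations, requiring $\Move$ at every $i\in[N]$ is the same as requiring Eq.~\eqref{eq:def-move}, because the head lies in $[N]$ and both tapes are blank elsewhere.
Hence the four implications say, respectively, that
\begin{itemize}
\item $C_0$ is the initial configuration,
\item $C_{2u}\vdash C_{2u+1}$ for $0\le u\le N-1$,
\item $C_{2v+1}\vdash C_{2v+2}$ for $0\le v\le N-2$, and
\item $C_{2N-1}$ has state $q_\acc$.
\end{itemize}
That is, $\Pr[\Phi_w|_\F]=1$ exactly when $C_0,\ldots,C_{2N-1}$ is an accepting run on $w$.

The ``only if'' direction: If $w\in L$, take an accepting run of fewer than $N$ moves.
Its configurations are bounded, since $|w|<N$ and the head starts at $0$ and advances by at most one cell per move.
Extend the run to $2N$ configurations by idling, and let $\F$ correspond to it under Eq.~\eqref{eq:sequence}.

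The ``if'' direction: If $\Pr[\Phi_w|_\F]=1$, then $\F$ describes an accepting run on $w$, so $w\in L$.
\end{proof}

The same argument covers universal quantifiers.
In particular, the theorem of \citet{PRA01}, on which the original proof rests, becomes a consequence.

\begin{corollary}
Extended DSSAT and DQBF are NEXPTIME-complete.
\end{corollary}

\begin{proof}
For membership, guess $\F$ and evaluate the binary tree of assignments by minima and weighted averages.
The common denominator used above serves at every node.
For hardness, quantify $u,v,i$ universally in $\Phi_w$.
The resulting DQBF again requires the four implications to hold for all $u,v,i$.
\end{proof}

\subsection{Discussion}

The saving over a tableau proof comes from the prefix.
When the state and the head marker are written into tape cells, one must show that local constraints leave exactly one head in each row, and that neighboring cells follow the same nondeterministic choice.
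Here $q$ and $h$ cannot depend on $i$, so a configuration with two heads cannot be expressed.
The whole transition is tested at the single address $i=h$, so there are no choices to reconcile.
The even and odd blocks describe different configurations, so there are no copies to keep consistent.
The remaining tests are simple enough to be written directly as formulas, with no conversion from circuits.

\section{Application: Modeling Dec-POMDP}\label{sec:dec}

This section gives a shorter reduction from Dec-POMDP to DSSAT.
It is independent of Theorem~\ref{thm:main}.

A Dec-POMDP has a finite state set $S$, finitely many agents $j$ with finite action sets $A_j$ and observation sets $O_j$, and a horizon $H\ge1$.
Write $\vec A=\prod_jA_j$ and $\vec O=\prod_jO_j$.
Four tables specify the initial distribution $\Delta_0(s)$, the transition probabilities $T(s,\vec a,s')$, the observation probabilities $\Omega(s',\vec a,\vec o)$, and the rewards $r(s,\vec a)$.
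Like \citet{LJ21}, we normalize the rewards to lie in $[0,1]$.
This loses nothing: any reward table has the form $\lambda r+\mu$ with $\lambda>0$ and $r$ normalized, and a value $V$ for $r$ corresponds to the value $\lambda V+H\mu$.

A deterministic \emph{joint policy} $\pi$ selects the actions $a_j^t=\pi_j(o_j^0,\ldots,o_j^{t-1})$ for $t\in[H]$.
Under $\pi$, a \emph{trajectory} $\gamma=(s^0,\ldots,s^{H-1},\vec o^{\,0},\ldots,\vec o^{\,H-2})$ has probability
\[
P_\pi(\gamma)=\Delta_0(s^0)\prod_{t=0}^{H-2}T(s^t,\vec a^{\,t},s^{t+1})\,\Omega(s^{t+1},\vec a^{\,t},\vec o^{\,t}).
\]
The \emph{value} of $\pi$ is its expected total reward,
\begin{equation}\label{eq:value}
V(\pi)=\sum_{\gamma}\sum_{\tau\in[H]}P_\pi(\gamma)\,r(s^\tau,\vec a^{\,\tau}).
\end{equation}

Our formula picks a term of this sum at random and tosses one coin for each of its factors.
Drawing states and observations uniformly is taken from \citet{SP19} and \citet{LJ21}.
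Attaching chance variables to table entries is standard in weighted model counting~\citep{SBK05}.
The simplification is that we always draw a full trajectory, together with one index $\tau$, whereas the earlier encodings stop the process at a random stage.

Encode each $s^t$, each $o_j^t$, and $\tau$ in binary by fair random bits, with one code per value, and let $K$ be the total number of these bits.
Leftover codes are \emph{invalid} and denote no value.
Encode each action $a_j^t$ in binary by existential bits that depend on the bits of $o_j^0,\ldots,o_j^{t-1}$.
Leftover action codes denote a fixed default action in $A_j$.
Restricting a set $\F$ of Skolem functions to valid codes gives a joint policy $\pi_\F$, and every deterministic joint policy arises in this way.

For a table $P$ with entries in $[0,1]$ and a tuple $x$ of encoded arguments, define
\[
\Coin_P(x)=\bigvee_{e\in\operatorname{dom}P}(x=e\wedge z_e),
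\]
where $x=e$ says that the bits of $x$ denote $e$.
Each occurrence of $\Coin_P$ has its own fresh variables $z_e$, quantified by $\invR^{P(e)}$ and belonging to no dependency set.
Let $\Psi$ be the DSSAT formula with these variables and the matrix
\begin{align}
&\Coin_{\Delta_0}(s^0)\wedge\bigwedge_{t=0}^{H-2}\Bigl[\Coin_T(s^t,\vec a^{\,t},s^{t+1})\wedge\Coin_\Omega(s^{t+1},\vec a^{\,t},\vec o^{\,t})\Bigr]\label{eq:path}\\
&\wedge\ \bigvee_{t=0}^{H-1}\Bigl[\tau=t\wedge\Coin_r(s^t,\vec a^{\,t})\Bigr].\label{eq:reward}
\end{align}

\begin{theorem}\label{thm:dec}
Given a Dec-POMDP with explicit rational tables, rewards in $[0,1]$, and a unary horizon, the formula $\Psi$ can be constructed in polynomial time.
Every set $\F$ of Skolem functions satisfies
\[
V(\pi_\F)=2^K\Pr[\Psi|_\F].
\]
\end{theorem}

\begin{proof}
The matrix lists each table entry at most $H$ times, each time with an equality test of polynomial size.
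This gives the time bound.

Fix $\F$ and condition on the $K$ fair bits, which also determines all actions.
An invalid state or observation code falsifies Formula~\eqref{eq:path}, and an invalid code for $\tau$ falsifies Formula~\eqref{eq:reward}.
Otherwise the bits encode a pair $(\gamma,\tau)$, and the matrix reduces to a conjunction of $2H$ distinct chance variables, one for each factor of $P_{\pi_\F}(\gamma)\,r(s^\tau,\vec a^{\,\tau})$.
By independence, this product is the probability that the matrix holds.
Each pair $(\gamma,\tau)$ is drawn with probability $2^{-K}$, so Eq.~\eqref{eq:value} gives the identity.
\end{proof}

\subsection{Discussion}

By Theorem~\ref{thm:dec}, some deterministic joint policy has value at least $\eta$ exactly when some $\F$ has $\Pr[\Psi|_\F]\ge2^{-K}\eta$.
Some scaling is unavoidable, since a value can exceed $1$.
Theorem~3 of \citet{LJ21} likewise holds after rescaling, by the factor $2^H(|\vec O||S|)^{H-1}$ derived in its proof, and its formula also grows with $H$.
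That construction is written with multi-valued variables, whereas $\Psi$ is Boolean as it stands.
Besides the $K$ fair bits and the action bits, $\Psi$ has
\[
|S|+(H-1)|S||\vec A|\bigl(|S|+|\vec O|\bigr)+H|S||\vec A|
\]
chance variables.

\begin{example}
Take two states, two agents with two observations each, and $H=2$.
The fair bits are $s^0,s^1,o_1^0,o_2^0,\tau$, so $K=5$.
Given these bits, the matrix holds with probability
\[
\Delta_0(s^0)\,T(s^0,\vec a^{\,0},s^1)\,\Omega(s^1,\vec a^{\,0},\vec o^{\,0})\,r(s^\tau,\vec a^{\,\tau}).
\]
The sixteen terms with $\tau=0$ sum to the expected first reward, and the sixteen with $\tau=1$ sum to the expected second reward.
Thus $V(\pi_\F)=32\Pr[\Psi|_\F]$.
\end{example}

\section{Conclusions and Future Work}

We proved the NEXPTIME-completeness of DSSAT by a single explicit reduction from Turing machines.
The dependency sets make the Skolem functions a sequence of configurations, and the matrix says that this sequence is an accepting run.
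A similar transcription of expected reward gave a reduction from explicitly specified Dec-POMDPs with a unary horizon.
Both encodings were chosen for ease of proof, and their behavior in solvers remains to be studied.

\end{document}
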